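# Online Density Estimation of Bradley-Terry Models: A Simpler Analysis and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Matsumoto, Hatano and Takimoto (COLT 2015). It states that Follow the Regularized Leader (FTRL), on $n$ teams and $T$ matches with virtual matches of weight $\lambda$, has regret
$$O\big(\min\{n\widetilde K\ln T,\ n(\ln\widetilde K)\sqrt{T/\lambda}\}+\lambda n^2\ln K\big),$$
where $K$ and $\widetilde K$ are the radii of the offline optimum and of the guesses. **This theorem cannot be proved at full strength, because it is false for every $n\ge5$.** With the recommended $\lambda$, an explicit sequence of matches forces regret $\Omega(\sqrt T)$, while the theorem gives $O(T^{1/3}\ln T)$. No other algorithm attains that rate either.

We give short, self-contained proofs of what is true. The first term of the minimum is valid for all $n$, and the entire theorem is valid for $n\le4$. For general $n\ge3$, the square root becomes the power $1-1/(2m)$ with $m=\lfloor(n-1)/2\rfloor$, and this power cannot be lowered.

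**Keywords:** online density estimation, Bradley-Terry model, regret lower bound

## 1. Introduction

The Bradley-Terry model is a basic tool for ranking from pairwise comparisons (Ford, 1957; Hunter, 2004). It gives each of $n\ge2$ teams a strength $\theta_i>0$, and assigns probability $\theta_i/(\theta_i+\theta_j)$ to the result $(i,j)$, that $i$ beats $j$. In the online problem, trial $t=1,\dots,T$ has three steps.

1. The player commits to a strength vector $\boldsymbol\theta_t$.
2. The adversary reveals a result $(i_t,j_t)$.
3. The player pays the negative logarithm of the probability of that result under $\boldsymbol\theta_t$.

The regret is the player's total loss minus that of the best fixed vector $\boldsymbol\theta^*$. Call $\max_{i,j}\theta_i/\theta_j$ the *radius* of $\boldsymbol\theta$. Let $K$ be the radius of $\boldsymbol\theta^*$, with $K=\infty$ if the optimum is not attained. Let $\widetilde K$ be the largest radius among $\boldsymbol\theta_1,\dots,\boldsymbol\theta_T$.

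Matsumoto, Hatano and Takimoto (2015), henceforth MHT, study the player FTRL, which maximizes the likelihood of the past results together with $\lambda>0$ virtual copies of every possible result. Their Corollary 1 combines their Theorems 3 and 4 into the claim
$$\mathrm{Regret}(T)=O\Big(\min\big\{n\widetilde K\ln T,\ n(\ln\widetilde K)\sqrt{T/\lambda}\big\}+\lambda n^2\ln K\Big).\tag{1}$$
In their proof $\ln\widetilde K$ stands for $\max\{e^2,8\ln\widetilde K\}$, so we write $\ln(e\widetilde K)$ for it.

We show that (1) holds exactly when $n\le4$, and we find the exponent that replaces $1/2$ for larger $n$. Table 1 lists the results.

| Teams | Term $n\widetilde K\ln T$ | Exact power of $T/\lambda$ in the second term | Claim (1) |
|---|---|---|---|
| $3,4$ | valid | $1/2$ | true (also for $n=2$) |
| $5,6$ | valid | $3/4$ | false |
| $2m+1,\ 2m+2$ | valid | $1-1/(2m)$ | false for $m\ge2$ |

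*Table 1: Status of (1). The upper bounds are Theorems 1 and 2, and the matching lower bound is Theorem 3.*

The first term follows from one inequality for gradients and a telescoping determinant. The second follows from one lemma about cycles, which takes the place of MHT's four propositions on generalized self-concordance and their Lemma 3. We know of no earlier correction of (1) and of no other analysis of it. Citations below give credit only, and no proof depends on them.

## 2. Preliminaries

### 2.1. Reparametrization and the Likelihood Equations

We work with log-strengths $\boldsymbol\gamma$, shifted to lie in $\Gamma=\{\boldsymbol\gamma:\sum_i\gamma_i=0\}$. Let $h(z)=\ln(1+e^z)$, so that
$$0<h'<1,\qquad \tfrac14e^{-|z|}\le h''(z)\le e^{-|z|}.\tag{2}$$
We view the result $(i,j)$ as an arc from $i$ to $j$. Its loss is $g_{ij}(\boldsymbol\gamma)=h(\gamma_j-\gamma_i)$. Its gradient is $q_{ij}\boldsymbol x_{ij}$, where
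$$q_{ij}=\frac{1}{1+e^{\gamma_i-\gamma_j}},\qquad \boldsymbol x_{ij}=\mathbf e_j-\mathbf e_i .$$
For the result of trial $t$ we write $g_t$ and $\boldsymbol x_t$.

Given weights $w_{ij}\ge0$, the function $\Phi=\sum_{i\ne j}w_{ij}g_{ij}$ is invariant under shifts. Its Hessian $H$ satisfies
$$\boldsymbol v^\top H\boldsymbol v=\sum_{i<j}c_{ij}(v_i-v_j)^2,\qquad c_{ij}=(w_{ij}+w_{ji})\,h''(\gamma_i-\gamma_j)=(w_{ij}+w_{ji})\,q_{ij}q_{ji}.\tag{3}$$

Suppose the arcs of positive weight form a strongly connected graph. Then $\Phi$ is strictly convex and coercive on $\Gamma$, so it has a unique minimizer there. At the minimizer, call $\varphi_{ij}=w_{ij}q_{ij}$ the *flow* on $(i,j)$. Summing the coordinates of $\nabla\Phi=0$ over any set $U$ of teams gives
$$\sum_{i\in U,\ j\notin U}\varphi_{ij}=\sum_{i\in U,\ j\notin U}\varphi_{ji}.\tag{4}$$
Reading the likelihood equations as balance equations is a known idea (see Maystre and Grossglauser, 2015).

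The following classical condition (Ford, 1957), which MHT also use, makes $K$ finite. The sequences in our lower bounds all satisfy it.

**Assumption 1** *The $T$ observed arcs form a strongly connected graph on the $n$ teams.*

### 2.2. Relationship with Online Logistic Regression

The losses $g_{ij}$ are logistic losses with special instances. McMahan and Streeter (2012) obtained logarithmic regret with virtual matches in one dimension, which covers $n=2$. Glickman (2026) discusses the same regularizer in offline estimation.

For unrestricted instances in two dimensions, Hazan, Koren and Levy (2014) proved a lower bound of order $\sqrt T$ for horizons up to exponential in the norm bound. In their construction, a frequent instance pushes the optimum into a region where two rare instances have almost linear losses. Our lower bounds borrow this idea and realize it with a chain of teams.

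## 3. Bounds on the Radius

We need only the fact that both radii are polynomial in $T$. The argument is that of MHT's Lemma 1, stated through (4).

**Lemma 1** *FTRL has $\widetilde K\le(1+T/\lambda)^{n-1}$. Under Assumption 1, $K\le T^{n-1}$.*

**Proof** Sort the teams by strength at the minimizer of $\Phi$. Cut the list between two neighbors whose strengths have ratio $r\ge1$. Let $W_\downarrow$ be the total weight of the arcs from the stronger part to the weaker part, and $W_\uparrow$ that of the reverse arcs. By (4),
$$W_\uparrow\,\frac r{1+r}\le W_\downarrow\,\frac1{1+r},$$
so $r\le W_\downarrow/W_\uparrow$. This is at most $1+T/\lambda$ for FTRL, and at most $T$ for the observed results alone. Multiply over the $n-1$ cuts. ■

## 4. FTRL with "Virtual Match" Regularization

Let $\Phi_t=\lambda\sum_{i\ne j}g_{ij}+\sum_{\tau\le t}g_\tau$. FTRL plays $\boldsymbol\gamma_t=\arg\min_\Gamma\Phi_{t-1}$, so $\boldsymbol\gamma_1=\mathbf 0$. Define
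$$D_t=\Phi_t(\boldsymbol\gamma_t)-\Phi_t(\boldsymbol\gamma_{t+1}),\qquad S=\sum_{t=1}^TD_t .$$
We first reduce the regret to $S$ by the usual leader argument (Azoury and Warmuth, 2001; Kalai and Vempala, 2005). We then bound $S$ in two ways.

**Lemma 2** *For every $t\le T$, we have $0\le D_t\le g_t(\boldsymbol\gamma_t)-g_t(\boldsymbol\gamma_{t+1})\le\ln(1+\widetilde K)$. Moreover,*
$$S\le\mathrm{Regret}(T)\le S+\lambda n^2\ln K .$$

**Proof** The bounds on $D_t$ hold because $\boldsymbol\gamma_{t+1}$ minimizes $\Phi_t$, $\boldsymbol\gamma_t$ minimizes $\Phi_{t-1}$, and losses are nonnegative. Summing the identity $g_t(\boldsymbol\gamma_t)=D_t+\min\Phi_t-\min\Phi_{t-1}$ gives
$$\mathrm{Regret}(T)-S=\min\Big(\Phi_0+\sum_tg_t\Big)-\min\Phi_0-\inf\sum_tg_t .$$
The right side is nonnegative. If $K<\infty$, it is at most $\Phi_0(\boldsymbol\gamma^*)-\Phi_0(\mathbf 0)\le\lambda n^2\ln K$, since $h$ is 1-Lipschitz. ■

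The next theorem is MHT's Theorem 3, for all $n$ and $\lambda$. Like their proof, ours uses the determinant potential of Azoury and Warmuth (2001) and Hazan, Agarwal and Kale (2007). It needs no Bregman divergence and no auxiliary ridge parameter, because on $\Gamma$ the virtual matches already supply a multiple of the identity.

**Theorem 1** *The regret of FTRL is at most $9n\widetilde K\ln(1+T)+\lambda n^2\ln K$.*

**Proof** Let $A_t=2\lambda nI+\sum_{\tau\le t}\boldsymbol x_\tau\boldsymbol x_\tau^\top$. Fix $t<T$ and put $\boldsymbol d=\boldsymbol\gamma_t-\boldsymbol\gamma_{t+1}$. Since $\boldsymbol d\in\Gamma$, we have $\sum_{i\ne j}(d_i-d_j)^2=2n\|\boldsymbol d\|^2$. The radius is at most $\widetilde K$ on the segment between the two guesses, so (2) and (3) give
$$\frac{\boldsymbol d^\top A_t\boldsymbol d}{4\widetilde K}\le\big(\nabla\Phi_t(\boldsymbol\gamma_t)-\nabla\Phi_t(\boldsymbol\gamma_{t+1})\big)\cdot\boldsymbol d=\nabla g_t(\boldsymbol\gamma_t)\cdot\boldsymbol d\le|\boldsymbol x_t\cdot\boldsymbol d| .$$
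By Cauchy-Schwarz, $(\boldsymbol x_t\cdot\boldsymbol d)^2\le(\boldsymbol x_t^\top A_t^{-1}\boldsymbol x_t)(\boldsymbol d^\top A_t\boldsymbol d)$. Hence
$$D_t\le|\boldsymbol x_t\cdot\boldsymbol d|\le4\widetilde K\,\boldsymbol x_t^\top A_t^{-1}\boldsymbol x_t=4\widetilde K\Big(1-\frac{\det A_{t-1}}{\det A_t}\Big)\le4\widetilde K\ln\frac{\det A_t}{\det A_{t-1}} .$$
Sum over $t<T$, use $\det A_t\le(\operatorname{tr}A_t/n)^n$, and bound $D_T$ by Lemma 2. This yields
$$S\le4n\widetilde K\ln\Big(1+\frac T{\lambda n^2}\Big)+\ln(1+\widetilde K).\tag{5}$$

It remains to remove $\lambda$ from the logarithm. If $\widetilde K<T$, then $T\ge2$, and (4) for $\Phi_1$ and $U=\{i_1\}$ gives $1/(1+\widetilde K)\le\lambda n$. Thus $1+T/(\lambda n^2)\le(1+T)^2$, and (5) gives $S\le9n\widetilde K\ln(1+T)$. If $\widetilde K\ge T$, Lemma 2 alone gives $S\le T\ln(1+\widetilde K)\le\widetilde K\ln(1+T)$. ■

For the second bound, fix an integer $m\ge1$ with $n\le2m+2$, and let
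$$\alpha=1-\frac1{2m},\qquad\rho=(1+T/\lambda)^\alpha .$$
The key fact is that an arc with large flow has its ends joined by a path with large curvature. Bounding a Laplacian form along paths is a standard device (Diaconis and Stroock, 1991). Hendrickx, Olshevsky and Saligrama (2019) use the related notion of graph resistance for offline Bradley-Terry estimation.

**Lemma 3** *Suppose all weights lie in $[\lambda,\lambda+T]$. At the minimizer of $\Phi$, every arc $(i,j)$ and every $\boldsymbol v\in\mathbb R^n$ satisfy*
$$\varphi_{ij}\,(v_i-v_j)^2\le2n^3\rho\;\boldsymbol v^\top H\boldsymbol v .$$

**Proof** Let $F=\varphi_{ij}/n^2$. Call a pair $\{k,l\}$ *strong* if $c_{kl}\ge F/(2\rho)$, and *weak* otherwise. It suffices to join $i$ to $j$ by a path of strong pairs. Indeed, Cauchy-Schwarz along a simple such path and (3) give $(v_i-v_j)^2\le n(2\rho/F)\,\boldsymbol v^\top H\boldsymbol v$.

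Let $U$ be the set of teams reachable from $j$ along arcs of flow at least $F$. The flow out of $U$ is less than $n^2F=\varphi_{ij}$, so (4) forces $i\in U$. Hence $(i,j)$ lies on a simple directed cycle $C$ whose arcs all have flow at least $F$. We show that strong pairs connect the vertices of $C$.

Define the positive numbers
$$L=\ln\frac{\lambda+T}F,\qquad B=\frac{\ln(1+T/\lambda)}{2m},\qquad R=\ln\rho=(2m-1)B,$$
and call $\gamma_l-\gamma_k$ the *rise* of the arc $(k,l)$. We use three facts.

- **(a)** Every arc of $C$ has rise at least $-L$, since $F\le\varphi_{kl}\le(\lambda+T)e^{\gamma_l-\gamma_k}$.
- **(b)** An arc of $C$ with rise at most $R$ is strong, since $c_{kl}\ge\varphi_{kl}\,q_{lk}\ge F/(1+\rho)$.
- **(c)** A pair with $|\gamma_k-\gamma_l|\le L-B$ is strong, since (2) gives $c_{kl}\ge\lambda e^{B-L}/2=F/(2\rho)$.

*Case $L\ge2B$.* Sort the vertices of $C$ by decreasing $\gamma$, and let $u,u'$ be neighbors in this list. The cycle crosses the cut between them downward, so it has an arc $(k,l)$ with $\gamma_k\ge\gamma_u\ge\gamma_{u'}\ge\gamma_l$. This arc is strong by (b). By (a), each of $\gamma_u,\gamma_{u'}$ is within $L/2\le L-B$ of $\gamma_k$ or $\gamma_l$. So (c) connects $u$ to $u'$, and hence the whole list is connected.

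*Case $L<2B$.* Let $p$ be the number of weak arcs of $C$. If $p\le1$, the other arcs connect $C$, so assume $p\ge2$. The rises around $C$ sum to zero. By (a) and (b),
$$|C|-p>pR/L>2m-1 .$$
Since $|C|\le2m+2$, this forces $p=2$ and $|C|=2m+2$.

Consider the two runs of $m+1$ consecutive arcs that begin or end with the first weak arc. They share no other arc, so one of them misses the second weak arc. Its endpoints $u,u'$ split $C$ into two halves, each with one weak arc and $m$ other arcs. The halves have total rises $\pm(\gamma_u-\gamma_{u'})$, and both exceed $R-mL$. Therefore
$$|\gamma_u-\gamma_{u'}|<mL-R=(L-B)+(m-1)(L-2B)\le L-B .$$
By (c), $\{u,u'\}$ is strong. It joins the two paths left when the weak arcs are deleted from $C$. ■

**Theorem 2** *If $m\ge1$ is an integer and $n\le2m+2$, the regret of FTRL is at most*
$$8n^5\ln(e\widetilde K)\,(T/\lambda)^{1-\frac1{2m}}+\lambda n^2\ln K .$$

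**Proof** Let $(i,j)$ be the result of trial $t$. Pass from $\Phi_{t-1}$ to $\Phi_t$ by increasing $y=w_{ij}$ continuously by one. Since $H$ is positive definite on $\Gamma$, the minimizer is a smooth function of $y$. Differentiating $\nabla\Phi=0$ gives $H\dot{\boldsymbol\gamma}=-q_{ij}\boldsymbol x_{ij}$. So $g_t(\boldsymbol\gamma)$ decreases at the rate
$$\mathcal E=-q_{ij}\,\boldsymbol x_{ij}\cdot\dot{\boldsymbol\gamma}=\dot{\boldsymbol\gamma}^\top H\dot{\boldsymbol\gamma}.$$
By Lemma 3, $y\mathcal E^2\le\varphi_{ij}(\boldsymbol x_{ij}\cdot\dot{\boldsymbol\gamma})^2\le2n^3\rho\,\mathcal E$. Thus $\mathcal E\le2n^3\rho/y$.

During the game, each of the fewer than $n^2$ weights sweeps once through a subinterval of $[\lambda,\lambda+T]$. Integrating and writing $z=T/\lambda$, we get from Lemma 2 that
$$S\le2n^5\rho\ln(1+z).\tag{6}$$

If $z\le1$, this is at most $4n^5z^\alpha$. If $z>1$, then (5) and (6) together give
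$$S\le2n^5\min\{\widetilde K,\rho\}\ln(1+z).$$
Now $\ln(1+z)\le2\ln\rho\le2(\ln\widetilde K+\rho/\widetilde K)$. Hence $S\le4n^5\rho\ln(e\widetilde K)\le8n^5z^\alpha\ln(e\widetilde K)$. ■

Theorems 1 and 2 give the corrected main theorem.

**Corollary 1** *Let $m=\max\{1,\lfloor(n-1)/2\rfloor\}$. For all $\lambda>0$ and $T\ge2$, the regret of FTRL is*
$$O\Big(\min\big\{n\widetilde K\ln T,\ n^5\ln(e\widetilde K)\,(T/\lambda)^{1-\frac1{2m}}\big\}+\lambda n^2\ln K\Big).$$
*In particular, (1) holds for $n\le4$.*

For fixed $n$ under Assumption 1, Lemma 1 and the choice $\lambda=T^{(2m-1)/(4m-1)}$ give regret $O(T^{(2m-1)/(4m-1)}\ln T)$. The exponent is $1/3$ for $n\le4$ and $3/7$ for $n=5,6$. It is always below the exponent $1/2$ of online gradient descent.

The power of $T/\lambda$ in Corollary 1 is exact for every $n\ge3$.

**Theorem 3** *Fix integers $m\ge1$ and $n\ge2m+1$. There is a constant $c>0$ such that, whenever $T^{1/(2m+1)}\le\lambda\le cT$, some sequence of $T$ results satisfying Assumption 1 gives FTRL regret at least $c\,(T/\lambda)^{1-\frac1{2m}}$.*

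The construction and its proof are in the Appendix.

**Corollary 2** *For every $n\ge5$, claim (1) and Theorem 4 of MHT are false.*

**Proof** Take MHT's choice $\lambda=T^{1/3}/\sqrt n$ and let $T\to\infty$. By Lemma 1, either statement bounds the regret by $O(T^{1/3}\ln T)$ under Assumption 1. Theorem 3 with $m=2$ gives regret $\Omega((T^{2/3})^{3/4})=\Omega(\sqrt T)$. ■

## 5. Discussion

**The Error in the Earlier Proof** The proof of MHT's Lemma 3 regroups a matrix $B_t$ by unordered pairs, using $\nabla g_{ij}\nabla g_{ij}^\top$ for both $(i,j)$ and $(j,i)$. But $\nabla g_{ij}=q_{ij}\boldsymbol x_{ij}$ and $\nabla g_{ji}=-q_{ji}\boldsymbol x_{ij}$ have different lengths unless the two teams are equally strong.

That lemma already fails for $n=3$. With $\lambda=T^{1/3}$ it implies $\max_tD_t\to0$, whereas inequality (8) below, with $m=1$, gives trials with $D_t=\Omega(1)$. So a new proof was needed even for $n=3,4$.

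**Lower Bound of the Regret** Changing the algorithm cannot restore the rate $T^{1/3}\ln T$.

**Theorem 4** *Fix $n\ge3$. For every player and all large $T$, some sequence satisfying Assumption 1 forces regret $\Omega\big(T^{\frac12-\frac1{2(n-1)}}\big)$, in expectation if the player is randomized.*

The proof is in the Appendix. For $n\ge5$ the exponent is at least $3/8$, which gives a second, independent proof of Corollary 2. For $n=4$ it is $1/3$, so tuned FTRL is then optimal up to a factor $\ln T$.

Theorem 4 concerns players who commit to a strength vector, as the protocol requires. It does not cover improper predictors such as those of Foster et al. (2018).

## 6. Conclusion

The logarithmic regret bound for FTRL with virtual matches holds for any number of teams, and the square-root bound holds exactly for at most four. For larger $n$, the balance equations on a single cycle give the correct exponent. We have not optimized the factor $n^5$ in Theorem 2. The minimax exponent of $T$ is not determined here for $n=3$ or $n\ge5$.

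## Appendix

In this appendix, implicit constants depend only on $n$.

### Proof of Theorem 3

Put
$$a=(T/\lambda)^{1/m},\qquad s=\lceil T/a\rceil=\lceil\lambda a^{m-1}\rceil,\qquad N=\lfloor T/(2n)\rfloor .$$
The hypothesis $\lambda\ge T^{1/(2m+1)}$ says that $\lambda\ge\sqrt a$. By taking $c$ small, we may assume that $a$, and hence $T\ge a$, exceeds any given constant.

Call teams $1,\dots,2m$ the *chain*, and the remaining teams, including team $n$, the *outsiders*. The sequence has three phases.

1. For each $k<2m$, team $k$ beats team $k+1$ exactly $N$ times.
2. There are $s$ rounds of two trials each: first $n$ beats $1$, then $2m$ beats $n$.
3. The remaining trials run repeatedly through $(1,2),(2,3),\dots,(n,1)$.

The first two phases take at most $T/2+2s\le T-n$ trials. So the third contains a full cycle, and Assumption 1 holds.

Let $t$ be the first trial of any round, and write $\boldsymbol\gamma=\boldsymbol\gamma_t$. We bound $D_t$ from below.

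*The outsiders sit at the center.* Let $\sigma$ send $k$ to $2m+1-k$ on the chain and fix the outsiders. The weights of $\Phi_{t-1}$ are invariant under $(i,j)\mapsto(\sigma j,\sigma i)$. Hence $\Phi_{t-1}$ is invariant under $(\gamma_k)_k\mapsto(-\gamma_{\sigma k})_k$. Its minimizer in $\Gamma$ is unique, so $\gamma_k=-\gamma_{\sigma k}$ for all $k$. In particular, every outsider has $\gamma_k=0$.

*The chain is stretched.* For $k<2m$, equation (4) with $U=\{1,\dots,k\}$ gives
$$Nq_{k,k+1}\le s+\lambda n^2=O(T/a).$$
Thus $e^{\gamma_k-\gamma_{k+1}}=1/q_{k,k+1}-1=\Omega(a)$. The chain has even length and is symmetric about $0$. Therefore $\gamma_1>0$, and
$$e^{-|\gamma_k|}=O(a^{-1/2})\quad(k\le2m),\qquad e^{-|\gamma_1|}=e^{-|\gamma_{2m}|}=O(a^{-(m-1/2)}).\tag{7}$$

*Moving the outsiders meets little curvature.* Let $\psi(u)$ be the value of $\Phi_t$ after adding $u$ to every outsider's coordinate of $\boldsymbol\gamma$. Since $\nabla\Phi_{t-1}(\boldsymbol\gamma)=0$, we have $\psi'(0)=-q_{n1}\le-1/2$.

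Only arcs between the chain and the outsiders contribute to $\psi''$. These are the virtual arcs and at most $s$ copies each of $(n,1)$ and $(2m,n)$. By (2) and (7), for $0\le u\le1$,
$$\psi''(u)=O\big(\lambda a^{-1/2}+s\,a^{-(m-1/2)}\big)=O(\lambda/\sqrt a).$$
Since $\lambda\ge\sqrt a$, we may choose $M\ge1$ with $M=O(\lambda/\sqrt a)$ and $\psi''\le M$ on $[0,1]$. By shift invariance, $\boldsymbol\gamma_{t+1}$ minimizes $\Phi_t$ over all of $\mathbb R^n$. Hence
$$D_t\ge\psi(0)-\psi\Big(\frac1{2M}\Big)\ge\frac1{4M}-\frac1{8M}=\Omega\Big(\frac{\sqrt a}\lambda\Big).\tag{8}$$

There are $s$ rounds, and all other $D_t$ are nonnegative. By Lemma 2,
$$\mathrm{Regret}(T)\ge S=\Omega(s\sqrt a/\lambda)=\Omega(a^{m-1/2})=\Omega\big((T/\lambda)^{1-\frac1{2m}}\big).\qquad■$$

### Proof of Theorem 4

Let $a=(576\,T)^{1/(n-1)}$ and $b=a^{(n-2)/2}$. Define $\boldsymbol\gamma^0$, up to a shift, by $\gamma^0_k=-(k-1)\ln a$ for $k<n$ and $\gamma_n^0=-\ln b$.

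Draw the first $T-n$ results independently from the cycle $(1,2),\dots,(n-1,n),(n,1)$, with probabilities proportional to $1/q_{kl}(\boldsymbol\gamma^0)$. These numbers are $1+1/b$ for the last two arcs and $1+a$ for the others. In the final $n$ trials, play each arc of the cycle once, so that Assumption 1 holds.

The gradient at $\boldsymbol\gamma^0$ of the expected loss of a random trial is proportional to the sum of $\boldsymbol x_{kl}$ around the cycle, which is zero. By convexity, no player has smaller expected loss than $\boldsymbol\gamma^0$ on the random trials.

Let $X$ and $Y$ count the random results $(n,1)$ and $(n-1,n)$, and put $s=\mathbb E(X+Y)$. Then $s=\Theta(T/a)$, and $1\le s\le4T/a$ for large $T$. Since $b^2=576\,T/a$, we have $b\ge12\sqrt s$.

The variable $Z=X-Y$ is a sum of independent symmetric variables with values in $\{0,\pm1\}$. So $\mathbb EZ^2=s$ and $\mathbb EZ^4\le s+3s^2\le4s^2$. Hölder's inequality gives the standard estimate
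$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\sqrt s}2 .$$

As comparator, take $\boldsymbol\gamma^0$ with $u=\operatorname{sign}Z$ added to its last coordinate. This changes the losses of $(n,1)$ and $(n-1,n)$ from $h(\ln b)$ to $h(\ln b-u)$ and $h(\ln b+u)$, and leaves the other arcs of the cycle unchanged. Because $z\le h(z)\le z+e^{-z}$, the comparator saves at least $|Z|-(X+Y)e/b$ on the random trials.

On the final $n$ trials, the comparator loses $O(\ln T)$ and the player's loss is nonnegative. Therefore
$$\mathbb E\,\mathrm{Regret}(T)\ge\frac{\sqrt s}2-\frac{es}b-O(\ln T)\ge\frac{\sqrt s}4-O(\ln T)=\Omega\big(T^{\frac12-\frac1{2(n-1)}}\big).$$
Some sequence in the support attains at least this value. ■
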